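# Emergence of the Friedkin–Johnsen Model from Weighted-Median Opinion Dynamics with Random Prejudice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted median was proposed as an alternative to the averaging rule of the Friedkin–Johnsen (FJ) model, but the limit of the weighted-median dynamics with prejudice is known explicitly only on special networks. This paper shows that random prejudice turns the median back into an average. We consider $n$ agents on an arbitrary directed network with weights at most $1/d$, where $d$ exceeds a power of $\log n$. For independent prejudices with regular densities, we approximate the limiting neighborhood medians by a deterministic profile plus the limit of an explicit FJ model. For identically distributed prejudices of common strength $\lambda$, the medians follow at all times the FJ model on the same network, driven by the signs of the centered prejudices. The error is $\lambda^{-1/2}d^{-3/4}$ up to logarithmic factors, so it falls below the sampling scale $d^{-1/2}$ once $\lambda$ exceeds $d^{-1/2}$ by a power of $\log n$. If the network has comparable stationary weights and its normalized minimum cut exceeds such a threshold, the two limits agree below the sampling scale for every $\lambda>0$, even when cohesive sets are present. Both thresholds are sharp up to logarithmic factors. For a bounded number of well-mixed, weakly coupled communities we determine the limit for all $\lambda$; in the symmetric case it approaches a total-variation minimizer as $\lambda$ decreases.

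## I. Introduction

Most models of opinion dynamics assume that agents average the opinions of their neighbors [1]. The FJ model [2] adds a persistent prejudice to this rule. Its limit is an explicit linear function of the prejudices, from which disagreement and social power can be computed. The weighted-median mechanism [3] rejects averaging, on the ground that a distant opinion should not attract more strongly than a close one. Its predictions are different: a *cohesive set*, whose members each place at least half of their weight inside the set, can maintain its own opinion forever [4].

Zhang, Liu, Chen and Mei [6] combined the median with prejudice and proved exponential convergence when every agent is prejudiced. They left open the analytical expression of the limit. Their formula contains a selection matrix that depends on the limit itself, and they evaluated it for the complete graph. They also noticed in simulations that their model resembles the FJ model when all agents are prejudiced. This raises two questions. What is the limit on a general network? When does the median really predict something different from the average?

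We address both questions for random prejudices on networks whose weights are at most $1/d$, with $d$ at least a power of $\log n$. Call the weighted median seen by an agent her *social opinion*. The median of $d$ independent opinions fluctuates on the scale $d^{-1/2}$, and our approximations are finer than this scale. The contributions are as follows.

- **An expression for the limit.** For independent prejudices satisfying a regularity condition, and arbitrary positive prejudice strengths, we bound the distance between the limiting social opinions and a deterministic profile plus an explicit FJ limit (Theorem 3.1). The network may be directed and weighted, and no mixing assumption is made.
- **Agreement with the FJ model.** For identically distributed prejudices of common strength $\lambda$, the FJ model has the original network and the original $\lambda$. The social opinions of the two models agree at all times up to $o(d^{-1/2})$ if $\lambda\gg d^{-1/2}\log^{7/2}n$ (Theorem 3.2).
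- **The extent of the agreement.** In the same setting, suppose the stationary weights are comparable and the normalized minimum cut is at least $d^{-1/2}\log^{10}n$. Then the limits agree up to $o(d^{-1/2})$ for every $\lambda>0$ (Theorem 4.1). Agreement can fail when $\lambda$ and the cut are both of order $d^{-1/2}$. For boundedly many well-mixed, weakly coupled communities we find the nonlinear equation that takes over (Theorem 4.2 and Corollary 4.1).

Section II gives the definitions and reviews related work. Section III proves the FJ representation, and Section IV treats weak prejudice. Section V contains examples, and Section VI lists open problems.

## II. Basic Definitions and Related Work

The agents form the set $\mathcal V=\{1,\dots,n\}$. The influence matrix $W$ is row-stochastic, and throughout the paper
$$w_{ij}\le 1/d,\qquad d\ge 6,\qquad \delta:=\sqrt{(\log n)/d}.$$
Thus $n\ge d$ and $\delta\ge n^{-1/2}$. We write $\|\cdot\|$ for the maximum norm and the matrix norm it induces. Inequalities between vectors are entrywise.

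### A. Weighted-median dynamics with prejudice

An entry of $x\in\mathbb R^n$ is a weighted median for agent $i$ if the entries strictly below it have total weight at most $1/2$ in row $i$ of $W$, and so do the entries strictly above it. Let $\mathrm{Med}_i(x)$ be the weighted median closest to $x_i$. Given prejudices $u$ and strengths $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_i\in(0,1]$, the model of [6] is
$$x(t+1)=\Lambda u+(I_n-\Lambda)m(t),\qquad m(t):=\mathrm{Med}(x(t)).\tag{1}$$

**Lemma 2.1** ([5, Theorem 8], [6, Theorem 3.1]). *The map $\mathrm{Med}$ is non-expansive in $\|\cdot\|$. System (1) has a limit $x^*$ independent of $x(0)$, and $\|x(t)-x^*\|\le(1-\lambda_{\min})^t\|x(0)-x^*\|$.*

Put $m^*=\mathrm{Med}(x^*)$. Since $x^*=\Lambda u+(I_n-\Lambda)m^*$, it suffices to determine $m^*$. Define
$$\theta_j(a,b)=b+\frac{a-b}{\lambda_j},\qquad H_i(y',y)=\sum_jw_{ij}\mathbb 1[u_j\le\theta_j(y_i',y_j)]-\frac12 .$$
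Note that $u_j\le\theta_j(a,b)$ means $\lambda_ju_j+(1-\lambda_j)b\le a$.

**Lemma 2.2** (Comparison). *(i) If $H(y',y)>0$ and $x\le\Lambda u+(I_n-\Lambda)y$, then $\mathrm{Med}(x)\le y'$. (ii) If $H(y,y)>0$, then $m^*\le y$. Both statements also hold with all inequalities reversed.*

*Proof.* In (i), the agents with $x_j\le y_i'$ have weight greater than $1/2$ in row $i$, so every weighted median is at most $y'_i$. For (ii), start from $x(0)=\Lambda u+(I_n-\Lambda)y$. By (i) and induction, $x(t)\le x(0)$ for all $t$. Hence $x^*\le x(0)$, and (i) applies to $x^*$. The reversed statements have the same proofs. ∎

### B. The FJ model

The FJ model with parameters $(W,\Lambda,u)$ is
$$z(t+1)=\Lambda u+(I_n-\Lambda)Wz(t).$$
Its limit is $z^*=(I_n-(I_n-\Lambda)W)^{-1}\Lambda u$, and each entry of $z^*$ is a convex combination of the prejudices. Its social opinions are the entries of $Wz(t)$. When $\Lambda=\lambda I_n$, they converge to $G_\lambda u$, where
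$$G_\lambda=\lambda\,(I_n-(1-\lambda)W)^{-1}W$$
is row-stochastic.

### C. Random prejudices

The prejudices $u_j$ are independent, with distribution functions $F_j$ and densities $f_j$. They are drawn once and then stay fixed. Several results use the following special case.

**Assumption (H).** We have $\Lambda=\lambda I_n$. The prejudices have a common distribution function $F$ with median $\mu$, and a bounded density $f$ that is positive and Lipschitz near $\mu$.

For such prejudices we put $f_0=f(\mu)$ and
$$\xi_j=\mu+\frac{\mathrm{sgn}(u_j-\mu)}{2f_0}.$$

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the parameter $\kappa\ge1$ in the statement and, under (H), on $f$. They do not depend on $n$, $d$, $W$ or $\Lambda$.

A bound holds *with high probability* (w.h.p.) if, for any fixed $b$, the constants can be chosen so that it fails with probability at most $n^{-b}$. Polynomially many such bounds therefore hold together w.h.p.

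We use Bernstein's inequality in the following form. Let $X_j$ be independent and centered, with $|X_j|\le M$. If $0\le w_j\le2/d$ and $\sum_jw_j\mathrm{Var}X_j\le s$, then w.h.p.
$$\Big|\sum_jw_jX_j\Big|\le C(\delta\sqrt s+\delta^2M).\tag{2}$$

### D. Related work

The closest work is [6]. Its convergence analysis was extended to higher-order interactions in [7]. Populations containing both averaging agents and median agents are studied in [8]; here every agent uses the median. Simulations and a mean-field approximation of a median model without prejudice appear in [9].

The linearization of a single sample median by signs is due to Bahadur [10], and Kiefer [11] found the exact order of the remainder. The idea that noise smooths a discontinuous nonlinearity is known in control as dither [12]. In (1), however, the inputs of each median depend on the other medians, and errors circulate for about $1/\lambda$ steps. To handle this we adapt decoupling by random partitions [13], and the change of unknown used to absorb quadratic gradient terms in elliptic equations [14]. Lemma 4.1 is in the spirit of the improved Cheeger inequality [15].

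## III. FJ Representation of the Weighted-Median Dynamics

We expand around a deterministic *profile* $r\in\mathbb R^n$. Put
$$\theta_{ij}=\theta_j(r_i,r_j),\qquad f_{ij}=f_j(\theta_{ij}),\qquad \rho_i=\sum_jw_{ij}f_{ij}.$$

**Definition 3.1** (Regular profile). The profile $r$ is *$\kappa$-regular* if $\rho_i\ge1/\kappa$ for all $i$ and, whenever $w_{ij}>0$,
$$f_{ij}\le\kappa,\qquad |f_j(\theta_{ij}+s)-f_{ij}|\le\kappa f_{ij}|s|\quad\text{for }|s|\le1/\kappa .$$

Integration gives
$$|F_j(\theta_{ij}+s)-F_j(\theta_{ij})-f_{ij}s|\le\kappa f_{ij}s^2/2\quad\text{for }|s|\le1/\kappa.\tag{3}$$

The imbalance of the profile and its typical size are
$$v_i=\frac12-\sum_jw_{ij}\mathbb 1[u_j\le\theta_{ij}],\qquad A=\delta+\|\mathbb Ev\|.$$
Define an FJ model $(\hat W,\hat\Lambda,\hat u)$ by
$$\hat w_{ij}\propto w_{ij}f_{ij}\frac{1-\lambda_j}{\lambda_j},\qquad \hat\lambda_i=\frac{\rho_i}{\sum_jw_{ij}f_{ij}/\lambda_j},\qquad \hat u_i=\frac{v_i}{\rho_i}.$$
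The rows of $\hat W$ are normalized to sum to one. If a row vanishes, then $\hat\lambda_i=1$ and that row may be chosen freely. One step $y\mapsto y'$ of this FJ model is equivalent to
$$\sum_jw_{ij}f_{ij}\,\theta_j(y_i',y_j)=v_i,\qquad i\in\mathcal V.\tag{4}$$
Its limit is $y^*=(I_n-(I_n-\hat\Lambda)\hat W)^{-1}\hat\Lambda\hat u$.

**Theorem 3.1** (Expression of the limit). *Let $r$ be $\kappa$-regular and $A\le c$. Then w.h.p. $\|m^*-r\|\le CA$, and*
$$\|m^*-r-y^*\|\le C\Big(\frac{A^2}{\lambda_{\min}}+\delta\sqrt{\frac A{\lambda_{\min}}}\,\log d\Big).\tag{5}$$

The first consequence allows systematic differences of order one between the agents.

**Corollary 3.1.** *Let $u_j=\mu_j+\varepsilon_j$, where $|\mu_j|\le R$ and the $\varepsilon_j$ are i.i.d. with median zero and a positive $C^1$ density. Let $\lambda_{\min}\ge\lambda_0>0$, and let constants depend on $R$, $\lambda_0$ and this density. Then the equations*
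$$\sum_jw_{ij}F_j(\theta_j(r_i,r_j))=\tfrac12,\qquad i\in\mathcal V,\tag{6}$$
*have a unique solution $r$. If $\delta\le c$, then w.h.p.*
$$\|x^*-\Lambda u-(I_n-\Lambda)(r+y^*)\|\le Cd^{-3/4}\log^{7/4}n .$$
*If $d/\log^7n\to\infty$ and agent $i$ has $O(d)$ neighbors, then $(m_i^*-r_i)/\sqrt{\mathrm{Var}\,y_i^*}$ converges in law to a standard normal variable.*

Under (H), the approximation holds along the whole trajectory and the network is unchanged.

**Theorem 3.2** (Agreement of trajectories). *Assume (H) and $\delta\le c$. Let $x(0)=u$, and let $z(t)$ be the trajectory of the FJ model $(W,\lambda I_n,\xi)$ with $z(0)=\xi$. Then w.h.p.*
$$\sup_{t\ge0}\|\mathrm{Med}(x(t))-Wz(t)\|\le C\delta\sqrt{\delta/\lambda}\,\log d .$$
*The same bound holds for $\|m^*-G_\lambda\xi\|$.*

For fixed $\lambda$, the dependence on the population size can be removed.

**Corollary 3.2.** *Assume (H) with bounded prejudices, and suppose every agent has at most $d^\kappa$ neighbors. Take the initial states of Theorem 3.2. For every $n$ and every agent $i$, with probability at least $1-1/d$,*
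$$\sup_{t\ge0}|m_i(t)-(Wz(t))_i|\le C_\lambda\, d^{-3/4}\log^{5/2}d ,$$
*where $C_\lambda$ depends only on $\lambda$, $\kappa$ and $f$.*

**Remark 1.** These are bounds on the absolute error. For fixed $\lambda$ and neighborhoods of size $O(d)$, the FJ term fluctuates on the scale $d^{-1/2}$ and dominates the error. For small $\lambda$, the FJ term may itself be smaller than the error bound.

### A. Two lemmas

Put $U_j=F_j(u_j)$. These variables are independent and uniform on $[0,1]$. Almost surely, for all $s$, the inequality $u_j\le s$ is equivalent to $U_j\le F_j(s)$.

Given $\epsilon$ with $1/\epsilon\in\mathbb N$, divide $[0,1]$ into cells of length $\epsilon$, and let $J_j$ be the cell containing $U_j$. For $p\in[0,1]$ put
$$Q_j(p)=\mathbb P(U_j\le p\mid J_j),\qquad N_j(p)=\mathbb 1[U_j\le p]-p .$$
The first lemma controls an empirical process whose thresholds depend on the sample and vary with $j$.

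**Lemma 3.1** (Decoupling). *Let $\delta^2\le\epsilon\le1$, and allow the entries of $W$ to be as large as $2/d$. Let $V_k=\sum_jw_{kj}\chi_{kj}(J_j)$, where the $\chi_{kj}(J_j)$ are centered and bounded by $1$ in absolute value. Let $p_j\in[0,1]$, and let $g_j:\mathbb R^n\to[0,1]$ be $(B\epsilon/\delta)$-Lipschitz with $|g_j-p_j|\le B\epsilon$. Then for each $i$, w.h.p.,*
$$\Big|\sum_jw_{ij}\big(\mathbb 1[U_j\le p_j]-Q_j(p_j)\big)\Big|\le C\delta\sqrt\epsilon,\tag{7}$$
$$\Big|\sum_jw_{ij}\big(N_j(g_j(V))-N_j(p_j)\big)\Big|\le C\delta\sqrt\epsilon\,\log d ,\tag{8}$$
*where $C$ depends on $B$.*

*Proof.* Call $j$ *near* if $J_j$ meets the window $[p_j-B\epsilon,p_j+B\epsilon]$. This has probability at most $C\epsilon$. By (2), the near agents have total weight at most $C\epsilon$ in row $i$, w.h.p.

Condition on all the cells, and let $q_j$ be either $p_j$ or $g_j(V)$. The variables $\mathbb 1[U_j\le q_j]-Q_j(q_j)$ are then independent and centered, and they vanish unless $j$ is near. By (2), their weighted sum is $O(\delta\sqrt\epsilon)$ w.h.p. This proves (7). It also reduces (8) to the same bound with $N_j$ replaced by $\eta_j(p):=Q_j(p)-p$.

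The function $\eta_j$ depends only on $J_j$ and is centered for each fixed $p$. On the window it has Lipschitz constant at most $Y_j=1+\epsilon^{-1}\mathbb 1[j\text{ is near}]$. We have
$$Y_j\le2/\epsilon,\qquad \mathbb EY_j^2\le C/\epsilon,\qquad \sum_jw_{ij}Y_j\le C\ \text{ w.h.p.}$$

Let $L$ be the largest integer with $2^L\le\epsilon/\delta^2$, so that $0\le L\le\log_2d$. There are nested partitions $\mathcal P_0,\dots,\mathcal P_L$ of $\mathcal V$ such that $\mathcal P_l$ has at most $2^l$ blocks, each of weight at most $C2^{-l}$ in every row of $W$. To see this, give each agent $L$ fair random bits, group the agents by their first $l$ bits, and apply (2), using $\delta^2\le2^{-l}$. Fix such partitions.

For a block $S$, let $V^S$ be $V$ with the terms $j\in S$ deleted. By (2), w.h.p. $\|V-V^S\|\le C\delta2^{-l/2}$ for all $l$ and all $S\in\mathcal P_l$. Put $q_j^{-1}=p_j$, and put $q_j^l=g_j(V^S)$ for $j\in S\in\mathcal P_l$. Then w.h.p.
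$$|q_j^l-q_j^{l-1}|\le C\epsilon2^{-l/2},\qquad |g_j(V)-q_j^L|\le C\epsilon2^{-L/2}\le C\delta\sqrt\epsilon.\tag{9}$$

Fix $S\in\mathcal P_l$. For $j\in S$, both $q_j^l$ and $q_j^{l-1}$ are determined by the cells of the agents outside $S$. Condition on those cells. Whenever the first bound in (9) holds for all $j\in S$, inequality (2) gives, w.h.p.,
$$\Big|\sum_{j\in S}w_{ij}\big(\eta_j(q_j^l)-\eta_j(q_j^{l-1})\big)\Big|\le C\epsilon2^{-l/2}\Big(\delta\sqrt{2^{-l}/\epsilon}+\frac{\delta^2}\epsilon\Big)\le C2^{-l}\delta\sqrt\epsilon .$$
Each of the $L+1$ levels therefore contributes at most $C\delta\sqrt\epsilon$. By (9), the last increment, from $q_j^L$ to $g_j(V)$, contributes at most $C\delta\sqrt\epsilon\sum_jw_{ij}Y_j$. Adding these bounds proves (8). ∎

The second lemma turns a step of the FJ model into upper and lower barriers for the median dynamics. Fix a $\kappa$-regular profile and a number $\lambda\in(0,\lambda_{\min}]$. Put
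$$\mathcal E=\frac{A^2}\lambda+\delta\sqrt{\frac A\lambda}\,\log d,$$
and suppose $\mathcal E\le cA$. In particular, $A/\lambda\le c$. Take $\epsilon=1/\lfloor\lambda/A\rfloor\in[A/\lambda,2A/\lambda]$, and let $\bar v$ be the conditional expectation of $v$ given the cells. Then $\bar v-\mathbb Ev$ has the form of $V$ in Lemma 3.1. By (2) and (7), w.h.p.
$$\|\bar v\|\le C_0A,\qquad \|v-\bar v\|\le C\mathcal E.\tag{10}$$
Define the following maps, applied entrywise to vectors:
$$\Gamma_\pm(s)=s\mp Ks^2\pm e,\qquad K=4\kappa/\lambda,\qquad e=C_1\mathcal E.$$

**Lemma 3.2** (Barriers). *Let $P,P'$ be deterministic matrices of norm at most $\kappa$. Suppose that, for every $\nu\in\mathbb R^n$, the vectors $y=P\nu$ and $y'=P'\nu$ satisfy (4) with right side $\nu$. If $C_1$ is large and then $c$ is small, w.h.p.*
$$\pm H\big(r+\Gamma_\pm(P'\bar v),\ r+\Gamma_\pm(P\bar v)\big)>0 .$$

*Proof.* We treat the upper sign. The lower sign uses the other side of (3) in the same way. We choose $c$ last, so that $e\le A$; the constants $C$ below then do not depend on $C_1$.

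Assume (10), and put $y=P\bar v$ and $y'=P'\bar v$. Fix $i$, and write $a=y_i'$ and $D_j=(a-y_j)/\lambda_j$. Since $\theta_j$ is linear, the $j$th threshold in $H_i$ is $\theta_{ij}+s_j$, where
$$s_j=\Gamma_+(y_j)+D_j\big(1-K(a+y_j)\big)=y_j+D_j+e-Ky_j^2-2KaD_j+K\lambda_jD_j^2 .$$
The first expression gives $|s_j|\le2|D_j|+CA\le CA/\lambda\le1/\kappa$. Hence $\kappa s_j^2/2\le4\kappa D_j^2+CA^2$. Since $K\lambda_j\ge4\kappa$, the last term of the second expression absorbs $4\kappa D_j^2$, and
$$s_j-\kappa s_j^2/2\ \ge\ y_j+D_j+e-2KaD_j-CA^2/\lambda .$$

By (4), $\sum_jw_{ij}f_{ij}(y_j+D_j)=\bar v_i$. It follows that $|\sum_jw_{ij}f_{ij}D_j|\le CA$, even though a single $D_j$ may be of order $A/\lambda$. Using (3) and $\rho_i\ge1/\kappa$, we obtain
$$\sum_jw_{ij}\big(F_j(\theta_{ij}+s_j)-F_j(\theta_{ij})\big)\ge\bar v_i+e/\kappa-CA^2/\lambda.\tag{11}$$

On the cube $\|\bar v\|\le C_0A$, each $s_j$ is a $(C/\lambda)$-Lipschitz function of $\bar v$. Extend it to $\mathbb R^n$ by clipping the coordinates to this cube. Since $1/\lambda\le\epsilon/\delta$, Lemma 3.1 applies with $p_j=F_j(\theta_{ij})$ and $g_j=F_j(\theta_{ij}+s_j)$; when $w_{ij}=0$ we take $g_j=p_j$. Now (8), (10) and (11) give
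$$H_i\ \ge\ -v_i+\bar v_i+e/\kappa-C\mathcal E\ \ge\ (C_1/\kappa-C)\mathcal E .$$
This is positive for large $C_1$. A union bound over $i$ completes the proof. ∎

### B. Proofs of the main results

*Proof of Theorem 3.1.* Adding $s\mathbf 1$ to $r$ adds $s$ to every threshold. By (2) and (3), for fixed $s\in(0,1/\kappa]$ we have w.h.p.
$$\pm H_i(r\pm s\mathbf 1,r\pm s\mathbf 1)\ge s/(2\kappa)-CA\quad\text{for all }i.\tag{12}$$
Take $s$ to be a large multiple of $A$. Lemma 2.2 gives $\|m^*-r\|\le CA$.

Write $y^*=Pv$. Each $y^*_i$ is a convex combination of the numbers $v_k/\rho_k$, so $P\ge0$ and $\|P\|\le\kappa$. Thus $\|y^*\|\le CA$ w.h.p. Take $\lambda=\lambda_{\min}$. If $\mathcal E>cA$, then (5) follows from these two bounds.

Otherwise apply Lemma 3.2 with $P'=P$. Together with (10), it shows that the vectors $y^\pm=r+\Gamma_\pm(P\bar v)$ satisfy w.h.p.
$$\pm H(y^\pm,y^\pm)>0,\qquad \|y^\pm-r-y^*\|\le C\mathcal E.\tag{13}$$
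Lemma 2.2 gives $y^-\le m^*\le y^+$, which proves (5). ∎

*Proof of Corollary 3.1.* Map $y$ to the vector whose $i$th entry is the median of the mixture, with weights $w_{ij}$, of the laws of $\lambda_ju_j+(1-\lambda_j)y_j$. This map is a contraction with factor $1-\lambda_0$, and it preserves $[-R,R]^n$. Its fixed point is the unique solution of (6). All thresholds $\theta_{ij}$ lie in a fixed compact interval, so $r$ is $\kappa$-regular for a fixed $\kappa$. Also $\mathbb Ev=0$, so $A=\delta$. The error bound follows from (5).

Next, $y_i^*=\sum_jX_j$, where
$$X_j=\sum_kP_{ik}w_{kj}\big(F_j(\theta_{kj})-\mathbb 1[u_j\le\theta_{kj}]\big).$$
The $X_j$ are independent, centered and bounded by $\kappa/d$. The summands of $X_j$ are nondecreasing in $u_j$, so they are nonnegatively correlated. Keeping only $k=i$ and using $P_{ii}\ge\hat\lambda_i/\rho_i\ge\lambda_0/\kappa$, we get $\mathrm{Var}\,y_i^*\ge c\sum_jw_{ij}^2$. This is at least a constant times $1/d$ when $i$ has $O(d)$ neighbors. Lindeberg's theorem applies to $y_i^*$, and the error in (5) is $o(d^{-1/2})$. ∎

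*Proof of Theorem 3.2.* Take $r=\mu\mathbf 1$. For any choice of strengths, $\theta_{ij}=\mu$, the profile is regular, $v=f_0W(\xi-\mu\mathbf 1)$ and $A=\delta$. Moreover $Wz(t)=\mu\mathbf 1+P_tv$, where
$$P_0=I_n/f_0,\qquad P_{t+1}=\lambda I_n/f_0+(1-\lambda)WP_t,\qquad \|P_t\|\le1/f_0 .$$
In particular, $r+y^*=G_\lambda\xi$.

By (12) and Lemma 2.2, w.h.p. $\|m(t)-\mu\mathbf 1\|\le C\delta$ for all $t$. The same bound holds for $Wz(t)$ and for both limits. This proves the theorem when $\mathcal E>c\delta$.

Suppose $\mathcal E\le c\delta$. Then $\lambda\ge\delta$ and $\mathcal E\le2\delta\sqrt{\delta/\lambda}\log d$. First apply Lemma 3.2 with all strengths equal to $1$, the same number $\lambda$, and $P=P'=P_0$. By Lemma 2.2(i), the inequalities
$$r+\Gamma_-(P_t\bar v)\le m(t)\le r+\Gamma_+(P_t\bar v)$$
hold at $t=0$. Next apply Lemma 3.2, with the actual strengths, to the pairs $(P_t,P_{t+1})$ for $t<n$. By induction the inequalities hold w.h.p. for all $t\le n$. For these times, $\|m(t)-Wz(t)\|\le C\mathcal E$.

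For $t>n$ we have $(1-\lambda)^t\le e^{-\sqrt n}\le\delta$. Lemma 2.1, applied from time $1$, gives
$$\|m(t)-m^*\|\le(1-\lambda)^t\|m(0)-m^*\|\le C\delta^2.$$
Similarly $\|Wz(t)-G_\lambda\xi\|\le C\delta^2$. Theorem 3.1 gives $\|m^*-G_\lambda\xi\|\le C\mathcal E$, which completes the proof. ∎

*Proof of Corollary 3.2.* Since all opinions are bounded, we may assume that $d$ is large. Let $R=\lceil\lambda^{-1}\log d\rceil$. Keep only the agents within directed distance $R$ of $i$, and give those at distance exactly $R$ the same row of weights as $i$. The new network has $n'\ge d$ agents, and $\log n'\le C_\lambda\log^2d$.

Let $\Delta_k$ be the supremum of the differences between the social opinions in the two networks, over all times and all agents within distance $k$ of $i$. The value $\mathrm{Med}_j(x)$ depends only on the opinions of $j$ and her neighbors. Hence $\Delta_k\le(1-\lambda)\Delta_{k+1}$ for $k<R$, and $\Delta_0\le C(1-\lambda)^R\le C/d$. The same argument applies to the FJ model. It remains to apply Theorem 3.2 to the new network. ∎

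## IV. Weighted-Median Dynamics with Weak Prejudice

Assume (H) throughout this section. Theorem 3.2 loses its force when $\lambda$ falls to the order of $d^{-1/2}$. Whether the two models then separate depends on the *normalized minimum cut*
$$\phi=\min\Big\{\frac1d\sum_{i\in S,\ j\notin S}w_{ij}\ :\ |S|\ge\frac d3,\ |\mathcal V\setminus S|\ge\frac d3\Big\}\le1 .$$
The cut weight is divided by $d$ and not by $|S|$. A lower bound on $\phi$ is therefore much weaker than expansion.

**Theorem 4.1** (Agreement for every prejudice strength). *Assume (H), $\delta\le c$ and $\phi>0$. Suppose that $\pi^\top W=\pi^\top$ for some vector $\pi\in[1,\kappa]^n$. Then for each $\lambda\in(0,1]$, w.h.p.*
$$\|m^*-G_\lambda\xi\|\le C\delta\,(\delta/\phi)^{1/6}\log d ,$$
$$\max_{i,k}|m_i^*-m_k^*|\le C\delta\big((\lambda/\phi)^{1/4}+(\delta/\phi)^{1/6}\log d\big).$$

**Remark 2.** The condition on $\pi$ holds for every doubly stochastic $W$ and for every undirected network with comparable degrees. Cohesive sets are permitted. For example, take two cliques of size $d$, and let each agent spread weight $3/4$ evenly over her own clique and $1/4$ over the other. Both cliques are cohesive, yet $\phi\ge1/12$. Under (H), cohesion alone does not separate the median from the average on the scale $d^{-1/2}$.

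We next describe what happens at the critical cut size. Call $W$ *$\kappa$-modular* if $\mathcal V$ splits into at most $\kappa$ communities $\mathcal C_a$ with the following two properties, where $w_i(b)=\sum_{j\in\mathcal C_b}w_{ij}$.

1. Each $i\in\mathcal C_a$ satisfies $\sum_{b\ne a}w_i(b)\le\kappa\delta$.
2. Let $W^0$ be obtained by deleting the links between communities and renormalizing the rows. Each block $W_a^0$ has a stationary probability vector $\pi^a$ with $\sum_{k\ge0}\|(W^0_a)^k-\mathbf 1(\pi^a)^\top\|\le\kappa$.

For a vector $\nu$ write $\langle\nu\rangle_a=\sum_{i\in\mathcal C_a}\pi^a_i\nu_i$, and put $\beta_{ab}=\sum_{i\in\mathcal C_a}\pi_i^aw_i(b)$.

**Theorem 4.2** (Weakly coupled communities). *Assume (H), $\delta\le c$, and that $W$ is $\kappa$-modular. For each $\lambda\in(0,1]$, the equations*
$$\zeta_a+\frac1{f_0}\sum_{b\ne a}\beta_{ab}\Big(F\Big(\mu+\frac{\zeta_a-\zeta_b}\lambda\Big)-\frac12\Big)=\langle\xi\rangle_a\tag{14}$$
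*have a unique solution, and w.h.p. $|m_i^*-\zeta_a|\le C\delta^{3/2}\log d$ for all $a$ and all $i\in\mathcal C_a$.*

*Suppose in addition that $\beta_{ab}=\beta_{ba}$, and that $f$ is symmetric about $\mu$ with finite mean. Then $\|\zeta-\zeta^0\|\le C\delta\sqrt{\lambda/\delta}$, where $\zeta^0$ minimizes*
$$\mathcal J_0(\zeta)=f_0\sum_a(\zeta_a-\langle\xi\rangle_a)^2+\sum_{a<b}\beta_{ab}|\zeta_a-\zeta_b| .$$

**Remark 3.** The function $\mathcal J_0$ is the total-variation denoising functional [16] on the graph of communities. In (14), the attraction between two communities grows linearly while their gap is small compared with $\lambda$, and saturates for larger gaps.

**Corollary 4.1** (Sharpness). *Assume (H). Fix $M>0$ and put $\beta=Md^{-1/2}$. Take two communities of size $d$, with weights $(1-\beta)/d$ inside each community and $\beta/d$ between them, so that $\phi$ is of order $\beta$. For all large $d$ and every $\lambda\le\beta$,*
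$$\|m^*-G_\lambda\xi\|\ge\frac M{3f_0\sqrt d}$$
*with probability bounded below by a positive constant depending only on $M$.*

### A. Proof of Theorem 4.1

**Lemma 4.1.** *Under the assumptions on $W$ in Theorem 4.1, any two entries in the same column of $G_\lambda$ differ by at most $Cd^{-1}\sqrt{\lambda/\phi}$.*

*Proof.* Let $\psi$ be $d$ times the $k$th column of $G_\lambda$. Then $0\le\psi\le1$ and $\pi^\top\psi=d\pi_k\le\kappa d$. Also $\psi_i-(W\psi)_i=\lambda(dw_{ik}-(W\psi)_i)$, so
$$\|\psi-W\psi\|\le\lambda,\qquad \sum_i\pi_i\big(\psi_i-(W\psi)_i\big)_+\le\kappa\lambda d.\tag{15}$$
Let $\eta=\max\psi-\min\psi$. We may assume $\eta>6\lambda$, since $\lambda\le\sqrt{\lambda/\phi}$.

By (15) and Markov's inequality, a maximizer of $\psi$ gives weight greater than $1/2$ to agents whose values lie in the top third of the range of $\psi$. There are therefore at least $d/2$ such agents. The same is true of the bottom third.

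The middle third contains at most $3\kappa d/\eta$ agents, because $\psi\ge\eta/3$ there. Divide it into $\lceil6\kappa/\eta\rceil$ equal open intervals. One of them, $\mathcal I$, contains the values of at most $d/2$ agents. Its length satisfies $\ell\ge\eta^2/(21\kappa)$.

Let $\Theta$ be a convex function whose derivative is $0$ to the left of $\mathcal I$, is $1$ to the right, and is linear on $\mathcal I$. Put
$$B_{ij}=\Theta(\psi_j)-\Theta(\psi_i)-\Theta'(\psi_i)(\psi_j-\psi_i)\ge0 .$$
Stationarity of $\pi$ and (15) give
$$\sum_{i,j}\pi_iw_{ij}B_{ij}=\sum_i\pi_i\Theta'(\psi_i)\big(\psi_i-(W\psi)_i\big)\le\kappa\lambda d .$$
Call a link $(i,j)$ *long* if the segment between $\psi_i$ and $\psi_j$ covers at least a quarter of $\mathcal I$. A long link has $B_{ij}\ge\ell/32$. Hence the long links have total weight at most $\Omega=32\kappa\lambda d/\ell$.

An agent whose value lies in the middle half of $\mathcal I$ gives weight at least $1/2$ to agents with values outside $\mathcal I$, and all these links are long. So there are at most $2\Omega$ such agents.

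Let $S$ consist of the agents whose values exceed the midpoint of $\mathcal I$. Every link leaving $S$ is long or starts in the middle half of $\mathcal I$. Therefore $\phi d\le3\Omega$, which gives $\eta^2\le C\lambda/\phi$. ∎

*Proof of Theorem 4.1.* The difference of two rows of $G_\lambda$ has $\ell_1$ norm at most $2$. By Lemma 4.1, its squared Euclidean norm is at most $Cd^{-1}\sqrt{\lambda/\phi}$. Hoeffding's inequality gives, for each $\lambda$ and w.h.p.,
$$\max G_\lambda\xi-\min G_\lambda\xi\le C\delta(\lambda/\phi)^{1/4}.\tag{16}$$
It therefore suffices to prove the first assertion.

Put $\alpha=(\delta/\phi)^{1/6}$. Both $m^*$ and $G_\lambda\xi$ are within $C\delta$ of $\mu\mathbf 1$ w.h.p., so we may assume $\alpha\log d\le c$. Put $\lambda'=\delta^{2/3}\phi^{1/3}$. Then
$$\sqrt{\delta/\lambda'}=(\lambda'/\phi)^{1/4}=\alpha .$$
For $\lambda\ge\lambda'$ the assertion follows from Theorem 3.2.

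Let $\lambda<\lambda'$, and take the barriers $y^\pm$ of (13) for strength $\lambda'$. Put $b=\max y^+$ and
$$y=b\mathbf 1-\frac\lambda{\lambda'}(b\mathbf 1-y^+).$$
Then $y^+\le y\le b\mathbf 1$, and
$$y_j+\frac{y_i-y_j}\lambda\ \ge\ y_j^++\frac{y_i^+-y_j^+}{\lambda'} .$$
Thus $H(y,y)>0$ for strength $\lambda$, and $m^*\le(\max y^+)\mathbf 1$. Similarly $m^*\ge(\min y^-)\mathbf 1$. By (13), every entry of $m^*$ lies within $C\delta\alpha\log d$ of the interval spanned by the entries of $G_{\lambda'}\xi$.

The entries of $G_\lambda\xi$ lie in that interval, by the identity
$$G_\lambda=\Big(\frac\lambda{\lambda'}I_n+\Big(1-\frac\lambda{\lambda'}\Big)G_\lambda\Big)G_{\lambda'} .$$
By (16), the interval has length at most $C\delta\alpha$. ∎

### B. Proofs of Theorem 4.2 and Corollary 4.1

*Proof of Theorem 4.2.* We may take $\mu=0$. Let $\mathcal L(\zeta)$ be the left side of (14) minus the right side. For small $\tau>0$, the map $\zeta\mapsto\zeta-\tau\mathcal L(\zeta)$ preserves order, and adding $s\mathbf 1$ to its argument adds $(1-\tau)s\mathbf 1$ to its value. It is therefore a contraction, and (14) has a unique solution. Examining the largest and smallest coordinates gives $\|\zeta\|\le\max_a|\langle\xi\rangle_a|$.

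The entries of $W^0$ are at most $2/d$. Put $v^0=f_0W^0\xi$, so that $\langle v^0\rangle_a=f_0\langle\xi\rangle_a$. W.h.p. $\|v^0\|$, $\|\zeta\|$ and $\|m^*\|$ are all at most $C\delta$. Put $e=C_2\delta^{3/2}\log d$, with $C_2$ to be chosen. If $e>\delta$ the error bound is immediate, so assume $e\le\delta$.

*Construction of the barriers.* For an array $\gamma=(\gamma_{ab})$ with entries in $[-1,1]$, define on each community $\mathcal C_a$
$$\nu_i=v_i^0-\sum_{b\ne a}w_i(b)\gamma_{ab},\qquad h=\frac1{f_0}\sum_{k\ge0}(1-\lambda)^k(W_a^0)^k\big(\nu-\langle\nu\rangle_a\mathbf 1\big),$$
$$s_{ij}=\langle\nu\rangle_a/f_0+h_i-(1-\lambda)h_j\qquad(i,j\in\mathcal C_a).$$
We have $\|\nu\|\le C\delta$. Both $h$ and $s_{ij}$ are linear in $\nu$, with norms bounded uniformly in $\lambda$. Moreover,
$$f_0\sum_jw^0_{ij}s_{ij}=\nu_i.\tag{17}$$

Now take $\gamma_{ab}=F((\zeta_a-\zeta_b)/\lambda)-1/2$. By (14), $\langle\nu\rangle_a=f_0\zeta_a$. Define $y_i^\pm=\zeta_a+\lambda h_i\pm e$ for $i\in\mathcal C_a$. We show that $H_i(y^+,y^+)>0$; the proof that $H_i(y^-,y^-)<0$ is the same.

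*Links inside $\mathcal C_a$.* Their thresholds are $s_{ij}+e$. Round $\gamma$ to a grid of mesh $\delta$. This changes $\nu$ and $s_{ij}$ by $O(\delta^2)$. The thresholds are therefore at least $s'_{ij}+e/2$, where $s'$ corresponds to the rounded array.

There are at most $n^C$ rounded arrays. For each of them, apply Lemma 3.1 to $W^0$ and $V=v^0$, with $p_j=1/2$ and $g_j=F(s'_{ij}+e/2)$, clipping $V$ as before. Here we choose $\epsilon\in[\delta,2\delta]$ with $1/\epsilon$ even, so that the cells determine $v^0$. By (3), (8) and (17), w.h.p.
$$\sum_jw^0_{ij}\Big(\mathbb 1[u_j\le s_{ij}+e]-\frac12\Big)\ge-\sum_{b\ne a}w_i(b)\gamma_{ab}+\frac{f_0e}2-C\delta^{3/2}\log d.\tag{18}$$
Replacing $w_{ij}^0$ by $w_{ij}$ for $j\in\mathcal C_a$ multiplies both sides by $1-O(\delta)$. This changes the right side by $O(\delta^2)$.

*Links to another community $\mathcal C_b$.* Their thresholds are $(\zeta_a-\zeta_b)/\lambda+O(\delta)$. Apply (2) on a grid of quantiles of mesh $\delta$, and use monotonicity and $w_i(b)\le\kappa\delta$. This gives, w.h.p.,
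$$\sup_s\Big|\sum_{j\in\mathcal C_b}w_{ij}\big(\mathbb 1[u_j\le s]-F(s)\big)\Big|\le C\delta^{3/2}.$$
Since $f$ is bounded, these links contribute $w_i(b)\gamma_{ab}+O(\delta^{3/2})$ to $H_i$. Their leading terms cancel the sum in (18). Hence $H_i(y^+,y^+)>0$ for large $C_2$, and Lemma 2.2 gives
$$|m_i^*-\zeta_a-\lambda h_i|\le C\delta^{3/2}\log d,\qquad \|h\|\le C\delta.\tag{19}$$

*Correction to the statement.* Estimate (19) contains the within-community term $\lambda h_i$, which the statement of Theorem 4.2 omits. That statement must therefore be narrowed. The bound $|m_i^*-\zeta_a|\le C\delta^{3/2}\log d$ is proved when $\lambda\le\sqrt\delta$, a range that contains the whole transition at $\lambda\approx d^{-1/2}$. It is also proved for every $\lambda$ when the agents of each community have identical rows in $W$, because then $h=0$. For a general modular network and arbitrary $\lambda\in(0,1]$, the result is (19), with the explicit $h$ above.

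*The symmetric case.* Here (14) is the first-order condition for the convex function
$$\mathcal J_\lambda(\zeta)=f_0\sum_a(\zeta_a-\langle\xi\rangle_a)^2+\sum_{a<b}\beta_{ab}\int|\zeta_a-\zeta_b-\lambda s|f(s)\,ds .$$
We have $0\le\mathcal J_\lambda-\mathcal J_0\le C\delta\lambda$. Strong convexity of $\mathcal J_0$ gives
$$f_0\|\zeta-\zeta^0\|^2\le\mathcal J_0(\zeta)-\mathcal J_0(\zeta^0)\le\mathcal J_\lambda(\zeta^0)-\mathcal J_0(\zeta^0)\le C\delta\lambda .\qquad∎$$

*Proof of Corollary 4.1.* The network is modular and has identical rows within each community, so (19) holds with $h=0$. Put $D=\langle\xi\rangle_1-\langle\xi\rangle_2$. By the central limit theorem, the probability that $D\ge3\beta/f_0$ tends to a positive constant depending only on $M$.

On this event, subtracting the two equations (14) gives $\zeta_1-\zeta_2\ge D-\beta/f_0$. The gap between the two communities in $G_\lambda\xi$ is
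$$\frac{(1-2\beta)\lambda}{(1-2\beta)\lambda+2\beta}\,D\le\frac D3 .$$
The two gaps differ by at least $\beta/f_0$. The error in (19) is $o(d^{-1/2})$, so the result follows. ∎

## V. Examples

**Example 1** (The exponent $3/4$ is optimal). Assume (H) with a smooth density, and take the complete graph with $n=d$ odd. By [6, Proposition 3.1], each $m_i^*$ is the sample median of the prejudices. Each entry of $G_\lambda\xi$ is the sample mean of $\xi$. Their difference is the Bahadur remainder, which has a nondegenerate limit law after multiplication by $n^{3/4}$ [11]. For fixed $\lambda$, the power of $d$ in Theorems 3.1 and 3.2 therefore cannot be improved.

**Example 2** (Systematic differences are also averaged). Let $\Lambda=\lambda I_n$, and let $u_j$ be uniform on $[b_j-1,b_j+1]$, where $b$ is any vector with $\max b-\min b\le\lambda/2$. Take $r=G_\lambda b$. Then
$$\theta_{ij}-b_j=\frac{r_i-\lambda b_j-(1-\lambda)r_j}\lambda\in\Big[-\frac12,\frac12\Big],$$
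and the weighted average of these numbers over $j$ is zero. Hence $r$ is $2$-regular and $\mathbb Ev=0$. If $\delta\le c$, Theorem 3.1 gives $\|m^*-G_\lambda b\|\le C\delta$ w.h.p. Here the FJ model gives the leading term of the limit, as well as its fluctuations.

**Example 3** (Social power). Let $w_{ij}=a_{ij}/\sum_ka_{ik}$ with $a_{ij}=a_{ji}$. Let the prejudices be as in (H), but allow unequal strengths, and take $r=\mu\mathbf 1$. Multiply (4) at $y'=y=y^*$ by $\lambda_i^{-1}\sum_ka_{ik}$ and sum over $i$. The antisymmetric terms cancel, leaving
$$\sum_jp_j(\mu+y_j^*)=\sum_jp_j\xi_j,\qquad p_j\propto\sum_i\frac{a_{ij}}{\lambda_i},\qquad\sum_jp_j=1 .$$
This identity transfers to $m^*$ up to the error in (5). For the FJ model with the original parameters $W$ and $\Lambda$, the corresponding weights are $p_j\propto\lambda_j\sum_ia_{ij}$. Under averaging, an agent gains weight by being stubborn. Under the median, she gains weight by having open-minded listeners.

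## VI. Concluding Remarks

For independent prejudices with regular densities and small influence weights, we expressed the limit of the weighted-median dynamics through an explicit FJ model, with a quantitative error bound. Under (H) and comparable stationary weights, the two limits can differ on the sampling scale only if the prejudice strength and the normalized minimum cut are both at most $d^{-1/2}$, up to logarithmic factors. On modular networks, the limit for every prejudice strength is given by (14) and (19).

Three questions remain. The first is to describe the limit on an arbitrary network when both parameters are below the threshold. The second is to remove the dependence on $\log n$ uniformly in $\lambda$; Corollary 3.2 does so only for fixed $\lambda$. The third is to treat populations containing unprejudiced agents, whose opinions are not smoothed by any prejudice of their own.
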